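\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\textit{Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\I}{\mathrm i}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Lever-Free Mechanical Circuit Synthesis of Positive-Real Admittance Matrices of Any Order with Sufficient Static Stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when a symmetric rational positive-real matrix $Y(s)$ with zero row sums is the admittance matrix of an $N$-terminal damper-spring-inerter circuit without levers (an RLC circuit without transformers). Suppose that $Y(\infty)=0$, and let $K^0$ and $K^0+\Delta$ be the limits of $sY(s)$ at zero and infinity. It is proved that $Y$ is exactly realizable, whatever its order, if
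\[
-K^0_{ij}>\Delta_{ij}+\sqrt{\Delta_{ii}\Delta_{jj}}\qquad\text{for all } i\ne j.
\]
For $N\ge4$, the right side cannot be multiplied by any constant less than one. For $N=3$ it can be halved. Apart from cases of equality, the halved inequality is necessary and sufficient for all $Y$ with the given $K^0$ and $\Delta$ to be realizable. Next, $Y(\infty)=0$ is replaced by a weaker assumption at infinity, and the matrices that become realizable when springs are added between the terminals are characterized. For stiff enough springs and fixed $N$, the number of elements is linear in the order. The circuits are in general not series-parallel.

\medskip
\noindent{\em Keywords:} Passivity, positive-real matrix, transformerless synthesis, multi-terminal circuit, static stiffness, inerter.
\end{abstract}

\section{Introduction}

\emph{Passive circuit synthesis} asks which admittances can be built from a given stock of passive elements. With resistors, inductors, capacitors and ideal transformers, one obtains all symmetric rational positive-real matrices \cite{AV,New}. Bott and Duffin \cite{BD} showed that the transformers can be omitted for two terminals. For three or more terminals they cannot, because a transformerless circuit obeys sign constraints on the positive real axis \cite{FG}. Realizability results are available for constant matrices \cite{SW}, for classes of circuits with two kinds of elements \cite{Luc}, and for the response at a single frequency \cite{MS,Rote}. Undamped mass-spring networks in two or three dimensions, where the geometry supplies levers, have been characterized at all frequencies \cite{GMO}.

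The inerter \cite{Smi} makes these questions mechanical ones, with levers in the role of transformers. A mechanical device that carries a load has static stiffness, so its admittance has a pole at the origin. The Foster preamble removes this pole at once. Wang, Chen and Liu \cite{WCL} classified the third-order one-port admittances with such a pole that have series-parallel realizations with at most six elements. In some of their examples, removing only part of the pole gives six elements, whereas complete removal followed by the Bott-Duffin procedure gives ten. This suggests that static stiffness is a resource for synthesis.

This paper shows that static stiffness can take the place of levers, for any order and any number of terminals, and determines how much of it suffices. The results are as follows.
\begin{enumerate}
\item For matrices that vanish at infinity, an inequality between two constant matrices guarantees exact realizability (Theorem~\ref{th:main}). No loss is added, and the real part may be singular at every frequency. The constant is optimal for four or more terminals.
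\item For three terminals and matrices that vanish at infinity, the optimal inequality is found for each given pair of constant matrices (Theorem~\ref{th:three}).
\item Under Assumption~\ref{as}, realizability after the addition of springs is characterized by the two leading coefficients at infinity (Theorem~\ref{th:iff}). With stiff enough springs, the size of the circuit is linear in the order.
\item A one-port admittance of order $n$ whose real part is bounded away from zero, in parallel with a stiff enough spring, needs at most $3n+6$ elements (Theorem~\ref{th:one}).
\end{enumerate}
The first two results give no bound on the number of elements.

Several ingredients are classical. Realization with one resistor and the use of surplus factors are due to Darlington \cite{Dar}. The rank-one decomposition of the real part is Bayard's (see \cite{New}). Splitting the real part in order to avoid transformers is Miyata's idea \cite{Miy}, and the two-node construction below is a form of the symmetric lattice. Spring networks loaded by one damper and one inerter were studied in \cite{CS}. The new steps are to replace the transformers of a Darlington circuit by springs, to compute the resulting stiffness exactly, and to reduce that stiffness to an amount independent of the order. Optimality follows from a new inequality for four-terminal circuits.

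All results hold for RLC circuits when dampers, springs and inerters are read as resistors, inductors and capacitors.

\section{Notations}

Let $\I$ be the imaginary unit, $e_i$ the coordinate vectors, $\one$ the all-ones vector, and $a^\pm=\max(\pm a,0)$. A \emph{probability vector} has nonnegative entries with sum one. A \emph{Laplacian} is a real symmetric matrix with zero row sums and nonpositive off-diagonal entries. For a vector $T$ with nonnegative entries, the Laplacian $L_T$ is defined by
\[
x\T L_Tx=\sum_{i<j}T_iT_j(x_i-x_j)^2 .
\]
For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. A real polynomial is \emph{Hurwitz} if its zeros lie in $\Re(s)<0$. The \emph{order} of a rational matrix is its McMillan degree. Constants implied by $O(\cdot)$ in element counts are absolute.

\section{Problem Formulation}

A \emph{circuit} is a finite graph with $N\ge2$ distinguished nodes, the terminals, in which every node is connected to a terminal. Each edge $e$ is a damper, spring or inerter, with admittance $y_e(s)=c$, $k/s$ or $bs$ and positive value. An element assigned the value zero is omitted. The admittance matrix is the rational matrix determined for $s>0$ by
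\begin{equation}\label{eq:min}
x\T Y(s)x=\min_{\phi}\sum_{e=\{u,w\}}y_e(s)(\phi_u-\phi_w)^2,
\end{equation}
where $\phi$ equals $x$ on the terminals. The sum is called the \emph{form} of the circuit. A matrix is \emph{realizable} if it is the admittance matrix of a circuit.

The following facts are standard. Admittance matrices add under parallel connection. The minimizer is $\phi_u=\tau_u(s)\T x$, where $\tau_u$ is rational. For $s>0$, $\tau_u(s)$ is a probability vector and $Y(s)$ is a Laplacian. With $h_e=\tau_u-\tau_w$, the balance of power reads
\begin{equation}\label{eq:power}
\Re Y(\I\omega)=\sum_{\text{dampers }e}c_e\,h_e(\I\omega)h_e(\I\omega)^* .
\end{equation}

Call $Y$ \emph{admissible} if it is real-rational, symmetric and positive-real, and $Y\one=0$. Every realizable matrix is admissible. Every admissible matrix has an expansion \cite{AV}
\begin{equation}\label{eq:foster}
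Y(s)=sM+\frac{K^0}{s}+\sum_l v_lv_l\T\frac{s}{s^2+\nu_l^2}+Y_0(s).
\end{equation}
Here $M,K^0\succeq0$ have zero row sums, $\nu_l>0$, the $v_l$ are real and orthogonal to $\one$, and $Y_0$ is admissible with no pole in $\Re(s)\ge0$ or at infinity. Call $M$ the \emph{inertance}, $K^0$ the \emph{static stiffness}, and $G(\omega)=\Re Y_0(\I\omega)$ the \emph{dissipation}. Put $C=Y_0(\infty)=G(\infty)$. A matrix or circuit is \emph{nonresonant} if the sum over $l$ is empty.

If $Y(\infty)=0$, put $K^\infty=\lim_{s\to\infty}sY(s)$. The Poisson formula gives
\begin{equation}\label{eq:delta}
\Delta:=K^\infty-K^0=\sum_lv_lv_l\T+\frac2\pi\int_0^\infty G(\omega)\,d\omega .
\end{equation}

The first task is to find conditions on $K^0$ and $\Delta$ under which every admissible matrix with $Y(\infty)=0$ is realizable. The second is to decide when $Y+K/s$ is realizable for some constant $K$. The following assumption is used only for the second task.

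\begin{assumption}\label{as}
At least one of the following holds: (i) $C=0$; (ii) $C$ has rank $N-1$; (iii) $M_{ij}<0$ for all $i\ne j$.
\end{assumption}

It always holds for $N=2$. Remark~\ref{rem:as} shows that it cannot be dropped in general.

\section{Main Results}

Lemmas~\ref{le:basic}--\ref{le:hub} construct circuits with a prescribed dissipation. Theorems~\ref{th:main} and \ref{th:three} address the first task, and Theorems~\ref{th:iff} and \ref{th:one} the second.

\subsection{Basic Lemmas}

\begin{lemma}\label{le:basic}
(a) The matrix $Y_0$ in \eqref{eq:foster} is determined by $G$.

(b) If $s\,x\T Y(s)x$ is constant for a circuit and a real vector $x$, then the minimizer in \eqref{eq:min} is independent of $s$, and takes equal values at the two ends of each damper and inerter.
\end{lemma}
\begin{proof}
(a) The difference of two candidates is odd and has no pole in $\Re(s)\ge0$ or at infinity. It therefore has no pole at all, and is zero.

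(b) For fixed $\phi$, the form multiplied by $s$ is nondecreasing in $s$. It is strictly increasing if $\phi$ differs across a damper or inerter. Using the minimizer at one value of $s$ as a competitor at any smaller value gives both claims.
\end{proof}

\begin{definition}
A \emph{Darlington vector} is $h=P/Q$, where $Q$ is monic and Hurwitz, $P\ne0$ is a real polynomial vector that is even or odd, $\one\T P=0$, and $\deg P\le\deg Q$. The real matrix $h(\I\omega)h(\I\omega)^*$ is written $hh^*$.
\end{definition}

The next lemma is Bayard's decomposition with a degree bound.

\begin{lemma}\label{le:bayard}
Let $\Phi$ be a real-rational, symmetric, even, proper matrix of order at most $2n$ and normal rank $r$. Suppose that $\Phi$ has no imaginary pole, $\Phi\one=0$, and $\Phi(\I\omega)\succeq0$. Then $\Phi(\I\omega)$ is a sum of $r$ terms $hh^*$, where each $h$ is a Darlington vector with $\deg Q\le2n$. If $\Phi(\infty)=0$, then $h(\infty)=0$ and $\deg Q\le2n-1$.
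\end{lemma}
\begin{proof}
The least common denominator $\rho$ of all minors of $\Phi$ is even, and its degree is the order of $\Phi$ \cite{Kai}. Renumber the indices so that the leading principal minors $\delta_1,\dots,\delta_r$ are not identically zero, and put $\delta_0=1$. Symmetric Gaussian elimination gives
\[
\Phi=\sum_{p=1}^r\frac{(\rho m_p)(\rho m_p)\T}{(\rho\delta_{p-1})(\rho\delta_p)},
\]
where the $i$th entry of $m_p$ is the minor with rows $1,\dots,p-1,i$ and columns $1,\dots,p$.

The $p$th denominator is an even polynomial, nonnegative on the imaginary axis. Its degree is at most $4n$, and at most $4n-2$ if $\Phi(\infty)=0$. Write it as $Q(s)R(s)Q(-s)R(-s)$, where $Q$ is monic and Hurwitz and $R$ is real with only imaginary zeros. Then $R$ is even or odd. On the imaginary axis the $p$th term lies between $0$ and $\Phi$. Hence it is bounded, annihilates $\one$, and vanishes at infinity if $\Phi$ does. Boundedness forces $R$ to divide $\rho m_p$. Take $P=\rho m_p/R$.
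\end{proof}

The lemma applies to the dissipation of an admissible matrix of order $n$, with $\Phi(s)=(Y_0(s)+Y_0(-s))/2$.

\begin{lemma}\label{le:darl}
Let $y=\sum_ly_l$, where the terms are $k_ls/(s^2+\nu_l^2)$ with $k_l>0$ and distinct $\nu_l\ge0$, and possibly one term $\beta s$ with $\beta>0$. Let $f=\sum_ly_lt_l$ with real vectors $t_l$. Let $y_*$ be positive-real, and finite with positive real part at each $\I\omega\ne0$. Then, for $s>0$,
\[
\min_\xi\Big(y_*\xi^2+\sum_ly_l(\xi-t_l\T x)^2\Big)=x\T Ax,\qquad
A=\sum_ly_lt_lt_l\T-\frac{ff\T}{y_*+y}.
\]
The matrix $A$ is nonresonant, with dissipation $(\Re y_*)ff^*/|y_*+y|^2$. If $y_*=1$, then $A$ is also finite at zero and infinity.
\end{lemma}
\begin{proof}
Completing the square gives $A$. The function $y_*+y$ has no zero at $\I\omega\ne0$, nor at zero or infinity if $y_*=1$. Near a pole of $y_l$ at which $y_*$ is finite, both terms of $A$ equal $y_lt_lt_l\T+O(1)$, so the pole cancels. The real part follows because $y_l$ and $f$ are imaginary on the imaginary axis.
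\end{proof}

Let $h=P/Q$ be a Darlington vector with $Q=s^D+qs^{D-1}+\cdots$ and $D\ge1$. Split $Q=U+V$ into even and odd parts, with $U$ of the same parity as $P$. By the Hermite--Biehler theorem, $U$ and $V$ are coprime and $U/V$ is a reactance function. Comparing residues gives
\begin{equation}\label{eq:pf}
\frac UV=\beta s+\sum_l\frac{k_ls}{s^2+\nu_l^2},\qquad
\frac PV=\beta s\,t_\infty+\sum_l\frac{k_ls}{s^2+\nu_l^2}\,t_l,
\end{equation}
where $\beta\ge0$, $k_l>0$, the $\nu_l\ge0$ are distinct, and $t_l=h(\I\nu_l)$ and $t_\infty=h(\infty)$ are real. If $D-\deg P$ is even, then $\beta=1/q$. If it is odd, then $\beta=0$ and $\sum_lk_l=q$.

The vectors $t_l$ are the lever ratios in Darlington's realization. The following subcircuit replaces a lever. Let $T\ne0$ have nonnegative entries with sum $S$. Let $0\le\lambda\le1$, $\one\T t=0$ and $|t_i|\le\lambda T_i$, and let $z(s)$ be the admittance of a spring or an inerter. The \emph{coupling} $(z,t,\lambda)$ on two nodes $w_+,w_-$ joins
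\begin{itemize}
\item $w_\pm$ to terminal $i$ by the admittance $zS(\lambda T_i\pm t_i)/2$, for each $i$;
\item $w_+$ to $w_-$ by the admittance $zS^2(1-\lambda)/4$.
\end{itemize}
Write the values at $w_\pm$ as $(T\T x+\eta\pm\xi)/S$, and put $d_i=x_i-T\T x/S$. Then $\sum T_id_i=0$, $\sum t_id_i=t\T x$ and $S\sum T_id_i^2=x\T L_Tx$. Expanding the squares shows that the form of the coupling is
\begin{equation}\label{eq:coupling}
z\Big[(\xi-t\T x)^2+\lambda\eta^2+x\T(\lambda L_T-tt\T)x\Big].
\end{equation}

\begin{lemma}\label{le:hub}
(a) Let $h$ be as in \eqref{eq:pf}, and let $T$ have positive entries. Suppose that $\lambda(\omega):=\max_i|h_i(\I\omega)|/T_i$ is at most one at each $\nu_l$ and at infinity. Then there is a nonresonant circuit with one damper and $O(ND)$ elements, with dissipation $hh^*$ and inertance $\beta(\lambda(\infty)L_T-t_\infty t_\infty\T)$. If $h(\infty)=0$, its admittance matrix vanishes at infinity and
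\begin{equation}\label{eq:cost}
K^\infty=\Big(\sum_lk_l\lambda(\nu_l)\Big)L_T .
\end{equation}

(b) Let $v\ne0$, $\one\T v=0$, $T_i=|v_i|$ and $\nu>0$. One inerter and at most $N$ springs realize $vv\T s/(s^2+\nu^2)+(L_T-vv\T)/s$, for which $K^\infty=L_T$.
\end{lemma}
\begin{proof}
(a) Join two nodes $u_\pm$, with coordinates $(\xi,\eta)$ as above, by a damper of value $S^2/4$. Put the coupling $(\beta s,t_\infty,\lambda(\infty))$ on them. If some $\nu_l$ is zero, put the coupling $(k_l/s,t_l,\lambda(0))$ on them as well.

For each $\nu_l>0$, put the coupling $(k_l/s,t_l,\lambda(\nu_l))$ on new nodes $w_{l\pm}$, with coordinates $(\xi_l,\eta_l)$. Join $w_{l+}$ to $u_+$ and $w_{l-}$ to $u_-$ by inerters of value $S^2k_l/(2\nu_l^2)$. These two inerters contribute
\[
(k_ls/\nu_l^2)\big[(\xi-\xi_l)^2+(\eta-\eta_l)^2\big].
\]
By \eqref{eq:coupling}, the variables $\eta,\eta_l$ are decoupled from the others and vanish at the minimum. Minimizing over the $\xi_l$ leaves the form in Lemma~\ref{le:darl}, with $y_*=1$, $y=U/V$ and $f=P/V$, together with terms in $x$ alone. The admittance matrix is therefore
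\[
A(s)+\beta s\big(\lambda(\infty)L_T-t_\infty t_\infty\T\big)
+\frac1s\sum_lk_l\big(\lambda(\nu_l)L_T-t_lt_l\T\big).
\]
Since $f/(1+y)=h$, the dissipation is $hh^*$. If $h(\infty)=0$, then $\lambda(\infty)=0$ and $ff\T/(1+y)=fh\T=O(s^{-2})$. Thus $sA\to\sum k_lt_lt_l\T$, which gives \eqref{eq:cost}.

(b) Join the two nodes of the coupling $(1/s,v,1)$ by an inerter of value $S^2/(4\nu^2)$. This adds $s\xi^2/\nu^2$ to \eqref{eq:coupling}. Minimization gives the stated matrix.
\end{proof}

\subsection{Realization with Prescribed Static Stiffness}

The stiffness \eqref{eq:cost} may be far larger than $\Delta$. It can be reduced by giving each narrow frequency band its own damper.

\begin{lemma}\label{le:cost}
Let $h$ be a Darlington vector with $h(\infty)=0$, and let $\varepsilon>0$. There is a nonresonant circuit with dissipation $hh^*$ whose admittance matrix vanishes at infinity and satisfies
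\[
-K^\infty_{ij}\le\frac2\pi\int_0^\infty|h_i(\I\omega)h_j(\I\omega)|\,d\omega+\varepsilon\qquad(i\ne j).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:cost}.
\end{proof}

The next lemma gives a necessary condition that does not follow from $Y(s)$ being a Laplacian for $s>0$.

\begin{lemma}\label{le:four}
Suppose that a four-terminal circuit has $Y(\infty)=0$ and $\Delta=vv\T$, where $v=(1,1,-1,-1)\T$. Then $K^\infty_{12}K^\infty_{34}\ge1$.
\end{lemma}
\begin{proof}
For $s>0$, let $\phi^i$ be the minimizer for $x=e_i$. Let $\langle\cdot,\cdot\rangle$ be the bilinear form associated with $s$ times the form of the circuit, so that $\langle\phi^i,\phi^j\rangle=sY_{ij}(s)$.

If $v\T x=0$, the nondecreasing function $s\,x\T Y(s)x$ has equal limits at zero and infinity, and is constant. By Lemma~\ref{le:basic}(b), $g=\phi^1-\phi^2$ and $g'=\phi^3-\phi^4$ are independent of $s$ and constant across dampers and inerters. Divide each spring into springs in series at the points where $g$ or $g'$ changes sign. This leaves $Y$ unchanged, and ensures that neither function has strictly opposite signs at the ends of an edge. In particular, $\langle g^+,g^-\rangle=0$.

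Put $w=\min(\phi^1,\phi^2)$ and $w'=\min(\phi^3,\phi^4)$. Both are nonnegative and vanish at the terminals, so both are orthogonal to each $\phi^i$. Since $g^+=\phi^1-w$ and $g^-=\phi^2-w$, and similarly for $g'$,
\[
\|w\|^2=-sY_{12}(s)=:a(s),\qquad \|w'\|^2=-sY_{34}(s)=:a'(s).
\]
As a minimum of two harmonic functions, $w$ is superharmonic at internal nodes. Summation by parts therefore gives $\langle w,w'\rangle\ge0$, and so
\[
a(s)+a'(s)\le\|w+w'\|^2\le\big(\sqrt{a(s)}+\sqrt{a'(s)}\big)^2 .
\]
Because $\sum_i\phi^i=1$, one has $w+w'=(1-|g|-|g'|)/2$. This function is independent of $s$ and varies only across springs. Hence the middle term is independent of $s$. Let $s\to0$ on the left and $s\to\infty$ on the right. As $a(0)=a(\infty)+1$ and $a'(0)=a'(\infty)+1$, it follows that $1\le a(\infty)a'(\infty)$.
\end{proof}

\begin{theorem}\label{th:main}
An admissible matrix $Y$ with $Y(\infty)=0$ is realizable if
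\begin{equation}\label{eq:main}
-K^0_{ij}>\Delta_{ij}+\sqrt{\Delta_{ii}\Delta_{jj}}\qquad\text{for all }i\ne j .
\end{equation}
For each $N\ge4$, this statement becomes false if the right side is multiplied by any constant $\theta<1$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:main} says that $-K^\infty_{ij}>\sqrt{\Delta_{ii}\Delta_{jj}}$. Write $G=\sum_ph_ph_p^*$ by Lemma~\ref{le:bayard}. Connect in parallel the circuits of Lemma~\ref{le:cost} for the $h_p$ and those of Lemma~\ref{le:hub}(b) for the resonant terms in \eqref{eq:foster}. By Lemma~\ref{le:basic}(a), the result has admittance matrix $Y-K/s$, where $K$ is constant and symmetric with zero row sums. For any prescribed $\varepsilon>0$, it can be arranged that
\begin{align*}
-(K^\infty-K)_{ij}&\le\sum_l|v_{l,i}v_{l,j}|+\frac2\pi\sum_p\int_0^\infty|h_{p,i}h_{p,j}|\,d\omega+\varepsilon\\
&\le\sqrt{\Delta_{ii}\Delta_{jj}}+\varepsilon ,
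\end{align*}
where the last step uses \eqref{eq:delta} and the Cauchy--Schwarz inequality. For small $\varepsilon$, all off-diagonal entries of $K$ are thus negative. Adding a spring of stiffness $-K_{ij}$ between each pair of terminals gives exactly $Y$.

For optimality, let $v=(1,1,-1,-1,0,\dots,0)\T$ and $Y=K^0/s+vv\T/(s+1)$. Take $K^0_{12}=K^0_{34}=-a$ with $\max(1,2\theta)<a<2$, and let the entries for all other pairs be $-\varepsilon$. The weakened inequalities hold. Suppose that $Y$ is realizable, and regard terminals $5,\dots,N$ as internal nodes. The resulting circuit satisfies the hypotheses of Lemma~\ref{le:four}, but $K^\infty_{12}K^\infty_{34}=(a-1)^2+O(\varepsilon)<1$ for small $\varepsilon$.
\end{proof}

In terms of ports, the theorem extends the strict form of the dominance criterion for constant matrices \cite{SW} to arbitrary order.

\begin{corollary}
Let $Y$ be a symmetric real-rational positive-real matrix with $Y(\infty)=0$ and arbitrary row sums. Define $K^0$, $K^\infty$ and $\Delta$ by the same limits. If
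\[
K^0_{ii}>\sum_{j\ne i}\Big(|K^\infty_{ij}|+\sqrt{\Delta_{ii}\Delta_{jj}}\Big)\qquad\text{for all }i,
\]
then $Y$ is the port admittance matrix of a circuit with two terminals per port.
\end{corollary}
\begin{proof}
Choose $g_{ij}=g_{ji}>|K^\infty_{ij}|+\sqrt{\Delta_{ii}\Delta_{jj}}$ with $\sum_{j\ne i}g_{ij}<K^0_{ii}$. For terminals $i\pm$, put $p_i=x_{i+}-x_{i-}$ and $z_i=x_{i+}+x_{i-}$. The form
\[
p\T Yp+\frac1s\sum_{i<j}g_{ij}(z_i-z_j)^2
\]
defines an admissible matrix. The off-diagonal entries of its stiffness at infinity are $\pm K^\infty_{ij}-g_{ij}$ between ports $i$ and $j$, and $-K^\infty_{ii}+\sum_{j\ne i}g_{ij}<-\Delta_{ii}$ within port $i$. Hence Theorem~\ref{th:main} applies. Requiring opposite forces at $i+$ and $i-$ makes all $z_i$ equal, and the port forces are then $Yp$.
\end{proof}

\subsection{Realization of Three-Terminal Admittances}

With three terminals, the partial removal of a series spring improves \eqref{eq:main} when $\Delta$ is nearly of rank one.

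\begin{lemma}\label{le:local}
Let $N=3$. For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $v$ is a unit vector orthogonal to $\one$, and $Y$ is admissible with $Y(\infty)=0$, $\|\Delta-vv\T\|<\delta$ and $-K^0_{ij}\ge(v_iv_j)^++\varepsilon$ for $i\ne j$, then $Y$ is realizable.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:local}.
\end{proof}

\begin{theorem}\label{th:three}
Let $K^0,\Delta\succeq0$ be $3\times3$ matrices with zero row sums. If
\begin{equation}\label{eq:three}
-K^0_{ij}>\tfrac12\Big(\Delta_{ij}+\sqrt{\Delta_{ii}\Delta_{jj}}\Big)\qquad\text{for all }i\ne j,
\end{equation}
then every admissible $Y$ with $Y(\infty)=0$ and these $K^0,\Delta$ is realizable. If the opposite strict inequality holds for some $i\ne j$, then some such $Y$ is not realizable.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Fix $\varepsilon>0$, and take $\delta\le\varepsilon$ from Lemma~\ref{le:local}. Decompose $G$ by Lemma~\ref{le:bayard}. For each term, the real projection $hh^*/\|h\|^2$ extends continuously to $[0,\infty]$. Divide this half-line into finitely many intervals $J_p$ on each of which the projection varies by less than $\delta/2$. Split $hh^*$ into the terms $|\chi_p|^2hh^*$, using the filters in Step~3 of Appendix~\ref{ap:cost}. By \eqref{eq:pf} and Lemma~\ref{le:darl}, each term is the dissipation of an admissible matrix that has no imaginary pole and vanishes at infinity. As the filter order grows, its matrix $\Delta$ tends to $(2/\pi)\int_{J_p}hh^*d\omega$.

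Including the resonant terms, one obtains a finite sum $Y-K^0/s=\sum_pY_p$ of admissible matrices with
\[
\|\Delta_p/w_p-v_pv_p\T\|<\delta,\qquad w_p=\operatorname{tr}\Delta_p,
\]
for unit vectors $v_p$ orthogonal to $\one$. By Lemma~\ref{le:local} and scaling, $Y_p+K_p/s$ is realizable for the Laplacian with $-K_{p,ij}=w_p((v_{p,i}v_{p,j})^++\varepsilon)$. Put $\Delta'=\sum_pw_pv_pv_p\T$, so that $\|\Delta'-\Delta\|\le\varepsilon\operatorname{tr}\Delta$. From $a^+=(a+|a|)/2$ and the Cauchy--Schwarz inequality,
\[
-\sum_pK_{p,ij}\le\tfrac12\Big(\Delta'_{ij}+\sqrt{\Delta'_{ii}\Delta'_{jj}}\Big)+\varepsilon\operatorname{tr}\Delta .
\]
For small $\varepsilon$, $K^0-\sum_pK_p$ is therefore a Laplacian, which is supplied by three springs.

\emph{Necessity.} Write $\Delta=R\T R$, where $R$ is $3\times3$ with columns $r_i$. The largest eigenvalue of $(r_ir_j\T+r_jr_i\T)/2$ is the right side of \eqref{eq:three}. Let $u$ be a corresponding unit eigenvector. Then $\Delta_1=R\T uu\T R\preceq\Delta$ has this eigenvalue as its $(i,j)$ entry. The matrix
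\[
Y(s)=\frac{K^0}{s}+\frac{\Delta_1}{s+\varepsilon}+\frac{\Delta-\Delta_1}{s+1/\varepsilon}
\]
is admissible and has the prescribed limits. As $\varepsilon\to0$, $Y_{ij}(1)$ tends to $(K^0+\Delta_1)_{ij}>0$. Hence $Y(1)$ is not a Laplacian for small $\varepsilon$.
\end{proof}

\begin{remark}
Condition \eqref{eq:three} says that every matrix $K$ with $K^0\preceq K\preceq K^\infty$ has negative off-diagonal entries. By Lemma~\ref{le:four}, this property is not sufficient for four terminals.
\end{remark}

\subsection{Realization with Large Static Stiffness}

\begin{theorem}\label{th:iff}
Let $Y$ be admissible of order $n$ and satisfy Assumption~\ref{as}. Then $Y+K/s$ is realizable for some constant matrix $K$ if and only if
\begin{enumerate}
\item $M$ is a Laplacian, and
\item $C$ is a sum of matrices $vv\T$ with $\one\T v=0$ and with $v_iv_j\le0$ whenever $i\ne j$ and $M_{ij}=0$.
\end{enumerate}
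In that case there is $k_0$ such that, for every Laplacian $K$ with off-diagonal entries at most $-k_0$, $Y+K/s$ is realizable with $O(N^3(n+1))$ elements. In cases (i) and (iii) of the assumption, the number of dampers can be taken equal to the normal rank of $G$, which is the least possible.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:iff}.
\end{proof}

When $M=0$, the two conditions say only that $Y(\infty)$ is a Laplacian.

\begin{remark}\label{rem:as}
Let $Y=Y_0$ have dissipation $hh^*$, where $h=(s^2,-s^2,1,-1)\T/(s+1)^2$. Conditions 1 and 2 hold, but no $Y+K/s$ is realizable. Indeed, suppose that a circuit exists, and let $\Omega$ be the set of nodes connected to terminal~1 through dampers and inerters. Since $Y(e_3+e_4)=0$, Lemma~\ref{le:basic}(b) gives $\tau_{u,3}+\tau_{u,4}=0$ on $\Omega$, and hence $\tau_{u,3}=0$ there. By \eqref{eq:power}, each $h_e$ is proportional to $h$. Thus $h_e=0$ for the dampers in $\Omega$, and they can be deleted. The nodes still connected to terminal~1 through inerters then meet no damper, and include no other terminal because $M=0$. Their indicator function in \eqref{eq:min} gives $Y_{11}(\infty)=0$, whereas $Y_{11}(\infty)=1$.
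\end{remark}

For one-ports, Appendix~\ref{ap:iff} uses at most two dampers. In the two main cases, a smaller circuit is available.

\begin{theorem}\label{th:one}
Let $Y$ be a scalar rational positive-real function of order $n$, with dissipation $G$. For all sufficiently large $k$, the admittance $Y+k/s$ is realizable
\begin{enumerate}
\item with at most $3n+1$ elements, at most one of them a damper, if $G(\infty)=0$;
\item with at most $3n+6$ elements, at most two of them dampers, if $\inf_\omega G(\omega)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:one}.
\end{proof}

For comparison, the Bott-Duffin procedure may use $8\cdot2^{n/2}-7$ elements for even $n$, and the functions of order $n$ have $2n+1$ free parameters.

\section{Examples of Circuit Synthesis}

\begin{example}
Let $Q=s^3+2s^2+2s+1$ and $Y=Y_0+k(3I-\one\one\T)/s$. Here $Y_0$ is symmetric with zero row sums, and its entries $(1,2)$, $(1,3)$ and $(2,3)$ are
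\[
-\frac{s^2+2s}{3Q},\qquad-\frac{s^2+2s+3}{3Q},\qquad\frac{s-s^2}{3Q}.
\]
The dissipation is $hh^*$ with $h=(1,s^2,-1-s^2)\T/Q$. It has rank one and its range varies with frequency, so no dissipative one-port can be split off between two terminals. For $k=0$ there is no realization, since the last entry is positive for $0<s<1$. As $\Delta=I-\one\one\T/3$, Theorem~\ref{th:three} gives a realization for every $k>1/6$.

In \eqref{eq:pf}, the pairs $(k_l,\nu_l)$ are $(1/2,0)$ and $(3/2,\sqrt2)$, with $t_l=(1,0,-1)\T$ and $(-1,2,-1)\T/3$. Lemma~\ref{le:hub} with $T=(1,2/3,1)\T$ gives $K^\infty=2L_T$. Hence one damper, two inerters and springs suffice for $k\ge5/3$.
\end{example}

\begin{example}
Consider the one-port admittance
\[
Y(s)=\frac3s+\frac{17s^2+24s+6}{6s^3+9s^2+5s+6}.
\]
The Foster preamble extracts two springs and leaves a biquadratic minimum function, which needs at least two dampers \cite{Hug}. The Bott-Duffin procedure gives ten elements in all. The construction in Appendix~\ref{ap:one} gives a bridge with six elements and one damper. A damper of value $4$ joins internal nodes $u$ and $w$. The node $w$ is joined to each terminal by a spring of value $6$. The node $u$ is joined to terminal~2 by a spring of value $8$, and to terminal~1 by a spring and an inerter in series, both of value $4$.
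\end{example}

\section{Conclusion}

For admissible matrices that vanish at infinity, a static stiffness given explicitly by $\Delta$ makes levers unnecessary at every order. The bound has the best constant for four or more terminals, and half of it is the exact uniform threshold for three. Under Assumption~\ref{as}, the only obstructions that added springs cannot remove lie in the two leading coefficients at infinity. The number of elements needed near the thresholds \eqref{eq:main} and \eqref{eq:three} has not been determined here.

\appendix

\section{Proof of Lemma~\ref{le:cost}}\label{ap:cost}

\emph{Step 1: Reduction to $h=O(s^{-2})$.} Suppose that $\deg Q-\deg P=1$. For $a>0$, the Darlington vectors $h'=sh/(s+a)$ and $h''=ah/(s+a)$ have dissipations with sum $hh^*$. Put $B=\sup_{\omega\ge0,\,i}\omega|h_i(\I\omega)|$, which is finite. Lemma~\ref{le:hub} applies to $h'$ with $T_i=B/a$. For $h'$ one has $\sum k_l=q+a$, so its circuit satisfies
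\[
-K^\infty_{ij}\le B^2(q+a)/a^2 ,
\]
which tends to zero as $a\to\infty$. Since $|h''_i|\le|h_i|$ on the imaginary axis, it suffices to treat $h''$. From now on, assume that $h=O(s^{-2})$.

\emph{Step 2: Replacing the sum in \eqref{eq:cost} by an integral.} Suppose that $\lambda\le1$ on $[0,\infty]$. Replace $P,Q$ by $(1-s^2)^mP$ and $Q_m=(1+s)^{2m}Q$. This changes neither $hh^*$ nor $\lambda$. The corresponding reactance function $y_m=U/V$ satisfies
\[
\frac{y_m(s)-1}{y_m(s)+1}=\pm\frac{Q_m(-s)}{Q_m(s)}\longrightarrow0\qquad(s>0,\ m\to\infty).
\]
Let $\mu_m$ be the measure on $[0,\infty]$ with mass $k_l/(1+\nu_l^2)$ at $\nu_l$ and mass $\beta$ at infinity. Then
\[
y_m(s)=\int\frac{s(1+\nu^2)}{s^2+\nu^2}\,d\mu_m(\nu).
\]
The total masses $y_m(1)$ are bounded, and every weak limit point represents the constant function $1$. By uniqueness in the Herglotz representation, $\mu_m$ converges weakly to $(2/\pi)d\nu/(1+\nu^2)$. The function $(1+\nu^2)\lambda(\nu)$ is nonnegative and extends continuously to $[0,\infty]$. Hence \eqref{eq:cost} gives
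\begin{equation}\label{eq:int}
\limsup_{m\to\infty}\,(-K^\infty_{ij})\le\frac2\pi\,T_iT_j\int_0^\infty\lambda(\omega)\,d\omega .
\end{equation}

\emph{Step 3: Division into bands.} Take $0=\omega_0<\dots<\omega_d<\omega_{d+1}=\infty$ and $J_p=[\omega_p,\omega_{p+1}]$. For an integer $m\ge1$, put $b_0=0$, $b_{d+1}=1$, and
\[
b_p(\omega)=\frac1{1+(\omega/\omega_p)^{2m}}\qquad(1\le p\le d).
\]
Each difference $b_{p+1}-b_p$ is a positive multiple of $1$ or $\omega^{2m}$, divided by a positive even polynomial. It therefore equals $|\chi_p(\I\omega)|^2$, where $\chi_p$ is a real monomial divided by a Hurwitz polynomial. Thus each $\chi_ph$ is a Darlington vector, and $\sum_p|\chi_p|^2=1$. As $m\to\infty$, $|\chi_p|$ tends to zero uniformly outside any neighbourhood of $J_p$.

Fix $\delta>0$. For $p<d$, take $T_{p,i}=\delta+\max_{J_p}|h_i|$. For large $m$, the function $\lambda$ belonging to $\chi_ph$ is at most one everywhere. By dominated convergence, the upper limit of its integral is at most the length $|J_p|$. For $p=d$, take all $T_{d,i}$ equal to $H=\sup_{\omega,i}|h_i(\I\omega)|$.

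Fix a large $m$, apply Step~2 to each $\chi_ph$, and connect the circuits in parallel. The dissipation is exactly $hh^*$. By \eqref{eq:int}, $-K^\infty_{ij}$ exceeds
\[
\frac2\pi\sum_{p<d}T_{p,i}T_{p,j}|J_p|+\frac{2H}\pi\int_{\omega_d}^\infty\max_i|h_i(\I\omega)|\,d\omega
\]
by at most an arbitrarily small amount. The second term is small for large $\omega_d$. For fixed $\omega_d$, the first tends to $(2/\pi)\int_0^{\omega_d}|h_ih_j|\,d\omega$ as $\delta$ and the mesh tend to zero. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{le:local}}\label{ap:local}

It suffices to find $\delta$ for each fixed $v$ and $\varepsilon$. A uniform $\delta$ then follows by applying this with $\varepsilon/2$ and using compactness of the set of unit vectors.

If $v$ has a zero entry, then $v_iv_j\le0$ for all $i\ne j$. The right side of \eqref{eq:main} vanishes at $\Delta=vv\T$, so Theorem~\ref{th:main} applies for small $\delta$.

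Otherwise, after renumbering and a change of sign, $v_1,v_2>0>v_3$. For $\kappa>\mu>v_3^2$, put
\[
\tau=e_3+v/\sqrt\mu,\qquad z=(\sqrt\mu/v_3)\,e_3 .
\]
Then $\tau$ is a probability vector with positive entries. Choose $\kappa$ and $\mu$ so close to $v_3^2$ that $\kappa\tau_i\tau_j<(v_iv_j)^++\varepsilon/2$ for $i\ne j$. Since $(v\T z)^2=\mu$, one has $z\T\Delta z<\kappa$ for small $\delta$. Define
\[
F(s)=sY(s)-K^0,\qquad \tilde F=F+\frac{Fzz\T F}{\kappa-z\T Fz}.
\]

The matrix $\tilde F/s$ is admissible. To see this, work on $\one^\perp$ and replace $z$ by its projection. If $\Delta$ is nonsingular there, then $(F/s)^{-1}$ is positive-real with residue $\Delta^{-1}\succ zz\T/\kappa$ at infinity. Hence $(F/s)^{-1}-szz\T/\kappa$ is positive-real, and so is its inverse $\tilde F/s$. In the singular case, add a small positive multiple of the identity to $F$ and pass to the limit.

Introduce a fourth terminal with value $u$, and put $\xi=u-\tau\T x$. Define an admissible matrix $\hat Y$ by the form
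\[
\frac1s\Big[(x+\xi z)\T\tilde F(x+\xi z)+\kappa\xi^2+x\T K^0x\Big].
\]
Minimization over $u$ returns $x\T Yx$, because $\tilde F-\tilde Fzz\T\tilde F/(\kappa+z\T\tilde Fz)=F$. It therefore suffices to realize $\hat Y$.

As $\tilde F(0)=0$, the static stiffness of $\hat Y$ has entries $-\kappa\tau_i<0$ between the fourth terminal and terminal $i$. Its other off-diagonal entries are $K^0_{ij}+\kappa\tau_i\tau_j<-\varepsilon/2$. The matrix $\hat\Delta$ of $\hat Y$ is a continuous function of $\Delta$. At $\Delta=vv\T$ its form is
\[
\frac{\kappa}{\kappa-\mu}\big(v\T(x+\xi z)\big)^2=\frac{\kappa\mu}{\kappa-\mu}(u-x_3)^2 ,
\]
for which the right side of \eqref{eq:main} vanishes for every pair. Thus Theorem~\ref{th:main} applies to $\hat Y$ for small $\delta$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:iff}}\label{ap:iff}

\emph{Necessity.} Write the form of a circuit realizing $Y+K/s$ as $s\mathcal B+\mathcal D+\mathcal S/s$, and fix $x$. Let $\mathcal B_0$ be the minimum of $\mathcal B$, and $\mathcal D_0$ the minimum of $\mathcal D$ over the minimizers of $\mathcal B$. As $s\to\infty$, the minimum of the whole form is at most $s\mathcal B_0+\mathcal D_0+O(1/s)$. Its minimizers are bounded and rational in $s$, so they converge, and their limit minimizes $\mathcal B$. This gives the lower bound $s\mathcal B_0+\mathcal D_0+o(1)$. Hence $\mathcal B_0=x\T Mx$ and $\mathcal D_0=x\T Cx$. In particular, $M$ is a Laplacian.

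Call a node \emph{anchored} if it is a terminal or is connected to one through inerters. A minimizer of $\mathcal B$ equals $\bar\tau_u\T x$ at each anchored node $u$, where $\bar\tau_u$ is a probability vector. It is an arbitrary constant on each other component of the inerter graph. If $\bar\tau_{u,i}$ and $\bar\tau_{u,j}$ are positive with $i\ne j$, then an inerter path through internal nodes joins terminals $i$ and $j$, so $M_{ij}<0$.

Eliminating the arbitrary constants from $\mathcal D$ by star-mesh transformations gives
\[
C=\sum c_{uw}(\bar\tau_u-\bar\tau_w)(\bar\tau_u-\bar\tau_w)\T,\qquad c_{uw}\ge0,
\]
where the sum is over pairs of anchored nodes. Two entries of $\bar\tau_u-\bar\tau_w$ with positive product both lie in the support of $\bar\tau_u$, or both in that of $\bar\tau_w$. This proves Condition~2.

\emph{Sufficiency.} It is enough to construct a nonresonant circuit with dissipation $G$ and inertance $M'$ such that $M-M'$ is a Laplacian. Indeed, add the circuits of Lemma~\ref{le:hub}(b) for the resonant terms, and inerters between terminals for $M-M'$. By Lemma~\ref{le:basic}(a), this realizes $Y+K'/s$ for some $K'$. For $k_0$ large, $K-K'$ is a Laplacian and is supplied by springs. These additions use $O(Nn+N^2)$ elements.

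In case (i), apply Lemma~\ref{le:hub}(a) to each vector from Lemma~\ref{le:bayard}. This gives $M'=0$. In case (iii), first multiply each vector by $(s^2-a^2)/(s+a)^2$, and take $T_i>\sup_\omega|h_i(\I\omega)|$ independently of $a$. Then $\beta\le1/(2a)$, so $M'\to0$ as $a\to\infty$. In both cases there are $O(N^2(n+1))$ elements, and the number of dampers is the normal rank of $G$. By \eqref{eq:power}, no circuit has fewer.

In case (ii), let $\mu(\omega)$ be the largest number in $[0,1]$ with $\mu(\omega)C\preceq G(\omega)$. Then $\mu=1-O(\omega^{-2})$ at infinity. Moreover, $\mu$ is at least a positive constant times the determinant of $G$ on $\one^\perp$. That determinant is a nonnegative rational function, positive at infinity, whose numerator has degree at most $2n$. Choose a real monic polynomial $R$ of degree $d\le n$, with only imaginary zeros, such that $|R(\I\omega)|^2$ has the same real zeros with the same multiplicities.

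Put $g_0=R/(s+1)^d$. The ratio $|g_0|^2/\mu$ is bounded where $\mu>0$, and is $1+O(\omega^{-2})$ at infinity. It is therefore at most $1+a^2/\omega^2$ for all large $a$. Thus $g=sg_0/(s+a)$ satisfies
\[
g(\infty)=1,\qquad |g(\I\omega)|\le1,\qquad |g(\I\omega)|^2C\preceq G(\omega).
\]
Apply Lemma~\ref{le:hub}(a) with two terminals, $h=(g,-g)\T$ and $T=(1,1)\T$. The result is a nonresonant one-port with dissipation $|g|^2$ and zero inertance. Each terminal meets only springs and one inerter, of value $2\beta=2/(a+d)$.

By Carath\'eodory's theorem, at most $N(N-1)/2$ terms are needed in Condition~2. Write each as $c(\tau-\tau')(\tau-\tau')\T$, where $\tau$ and $\tau'$ are the normalized positive and negative parts of $v$. Take a copy of the one-port with all values multiplied by $c$. Replace each element at its first terminal by elements to the $N$ terminals, dividing its value in the proportions $\tau$. Do the same at its second terminal with $\tau'$. The identity
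\begin{equation}\label{eq:star}
\sum_i\tau_i(w-x_i)^2=(w-\tau\T x)^2+x\T L_\tau x
\end{equation}
shows that the new circuit is nonresonant, with dissipation $|g|^2vv\T$ and inertance $2c\beta(L_\tau+L_{\tau'})$. By Condition~2, the latter has nonzero off-diagonal entries only where $M_{ij}<0$. Hence the total inertance $M'$ leaves $M-M'$ a Laplacian for large $a$.

The remaining dissipation $G-|g|^2C$ is positive semidefinite, vanishes at infinity, and has order $O(N(n+1))$. Lemmas~\ref{le:bayard} and \ref{le:hub} realize it with zero inertance. The total number of elements is $O(N^3(n+1))$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:one}}\label{ap:one}

The lossless part of $Y$ needs only as many elements as its order, so assume that $Y=Y_0\ne0$.

\emph{Case 1.} By Lemma~\ref{le:bayard}, $G=|P/Q|^2$ with $P$ even or odd and $\deg P<D=\deg Q\le2n-1$. With the notation of \eqref{eq:pf}, put
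\[
\kappa=2\sum_lk_l,\qquad U_1=U-\beta sV,\qquad V_1=V-sU_1/\kappa .
\]
Here $\kappa>0$, since $P\ne0$ and $t_\infty=0$. These steps remove the pole of $U/V$ at infinity, and then half of the pole of $V/U_1$ at infinity. Hence $y=U_1/V_1$ is a reactance function in lowest terms that vanishes at infinity, and $\deg V_1=\deg V>\deg P$. One can therefore write
\[
y=\sum_ly_l,\qquad P/V_1=\sum_ly_l\theta_l,\qquad y_l=\frac{k_l's}{s^2+\nu_l'^2},
\]
with real $\theta_l$, not all zero. Choose an increasing affine map $\alpha$, of slope $\gamma$, that sends the least and greatest of the numbers $0,\theta_l$ to $0$ and $1$.

Say that a node is \emph{tied} by $(k,\theta)$ if springs of values $k\alpha(\theta)$ and $k(1-\alpha(\theta))$ join it to terminals 1 and 2. Join two nodes $u,w$ by a unit damper in parallel with an inerter $\beta$, and tie $w$ by $(\kappa,0)$. For each $\nu_l'>0$, tie a new node by $(k_l',\theta_l)$, and join it to $u$ by an inerter $k_l'/\nu_l'^2$. If $\nu_l'=0$, tie $u$ itself by $(k_l',\theta_l)$. Finally, multiply all values by $\gamma^{-2}$.

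Take $x=(1,0)\T$ and $\phi_u=\alpha(\xi)$. By \eqref{eq:star}, the admittance is a constant over $s$ plus the function $A$ of Lemma~\ref{le:darl}, with $f=P/V_1$ and
\[
y_*=\frac{1+\beta s}{W},\qquad W=1+\frac{s(1+\beta s)}\kappa .
\]
Direct calculation gives $y_*+y=Q/(WV_1)$, and $\Re y_*=|W|^{-2}$ on the imaginary axis. Thus the circuit is nonresonant with dissipation $G$. By Lemma~\ref{le:basic}(a), one further parallel spring gives $Y+k/s$ for all large $k$.

Two of the springs in the ties vanish by the choice of $\alpha$. Excluding the inerter $\beta$ and the final spring, there are at most $1+(3\deg V+1)/2$ elements. If $\beta>0$, then $\deg V=D-1$. In either case the total is at most $(3D+3)/2+1\le3n+1$.

\emph{Case 2.} The function $C/G$ is bounded and is $1+O(\omega^{-2})$ at infinity. Hence $C\omega^2/(\omega^2+a^2)\le G(\omega)$ for large $a$. Extract the parallel branch $Cs/(s+a)$, which is a damper in series with an inerter. The remainder is positive-real, has order at most $n+1$, and vanishes at infinity. Case~1 gives a total of at most $3(n+1)+1+2=3n+6$ elements. \hfill$\blacksquare$

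\end{document}
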